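# Returns to display space for customers with disjoint consideration sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the optimal revenue from a multinomial logit customer segment grows with the number of display slots it receives, when all products have identical weights. We show that marginal revenue can rise only if the purchase probability falls. Nevertheless, the marginal revenues of the second and later slots can be any finite positive sequence followed by zeros, provided the first slot earns enough. We characterize the families of demand curves that guarantee diminishing returns for all product qualities. We also compute the revenues for all capacities in time subquadratic in the number of products. With three segments, fixed prices and polynomially bounded data, allocating the slots is equivalent to the decision version of (max,+)-convolution for running-time exponents of at least 4/3.

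**Keywords:** Assortment optimization; Price optimization; Multinomial logit model; Disjoint consideration set; Diminishing returns

## 1. Introduction and related literature

A retailer whose customer segments consider disjoint sets of products must divide its display space among them. For example, a car dealership must decide how many showroom slots go to sedans and how many to SUVs. The obvious rule gives each slot, in turn, to the segment where it adds the most revenue. This rule, called marginal allocation, is optimal when space has diminishing returns [10]. Under logit demand, however, returns need not diminish. Suppose that a segment has three identical products, each of which can be sold at price 30 with attraction 2, or at price 120 with attraction 1/8. With one, two and three slots, the optimal revenues are 20, 24 and 360/11. The third slot adds more than twice as much as the second. This raises the question of which shapes the revenue of a segment can take as a function of its space.

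Chen and Jiang [4] introduce the capacitated assortment and price optimization problem (CAPOP) for customers with disjoint consideration sets. They prove it NP-hard and give an approximation scheme that is exact for identical weights. Their dynamic program searches over every amount of space that a segment could receive. Feldman and Topaloglu [9] study a capacity shared across the nests of a nested logit model. For a single segment, Rusmevichientong et al. [14] solve the cardinality-constrained problem by sweeping an arrangement of lines, and note that optimal assortments need not be nested in the capacity. Gallego and Topaloglu [12] and Xie [16] use related sweeps, and Wang [15] and Besbes and Sauré [2] treat continuous prices. The methods we know take at least quadratic time to produce the revenues for all capacities. As for the shape of these revenues, the closest result we know is that the *average* revenue per slot decreases; see [6,11]. We are not aware of a description of the possible *marginal* revenues.

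In this paper, we give such a description for identical weights. Our contributions are as follows: (a) we prove an inequality that ties increasing returns to a loss of market share, and derive a tight guarantee for marginal allocation; (b) we determine exactly which marginal revenues can occur after the first slot, and bound from both sides the first-slot revenue that they require; (c) we give a necessary and sufficient condition for a family of demand curves to guarantee diminishing returns; and (d) for $n$ products with $m$ price levels, we compute all revenue curves in $O(mn^{4/3}\log^2(mn))$ operations, and show that the remaining allocation step contains an arbitrary (max,+)-convolution test. For a fixed number of segments and polynomially bounded data, this gives an exact algorithm whose running time is truly subquadratic in $n$.

## 2. Modeling framework

We use the model of [4] with all weights equal to one. There are $n$ products, partitioned into the consideration sets of $L$ segments. A customer belongs to segment $l$ with probability $\alpha^l$. Product $i$ has at most $m$ price levels. At level $j$, its price is $p_{ij}>0$ and its attraction is $v_{ij}>0$, where a higher price never has a higher attraction. We call the pair $(i,j)$ an *offer*. An assortment is a set of offers with at most one per product.

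Fix a segment. An assortment $S$ of its products has no-purchase probability and expected revenue
$$q(S)=\Big(1+\sum_{(i,j)\in S}v_{ij}\Big)^{-1},\qquad R(S)=q(S)\sum_{(i,j)\in S}p_{ij}v_{ij}.$$
The *revenue curve* of the segment is $r_b=\max\{R(S):|S|\le b\}$, and the *marginal revenue* of slot $b$ is $\delta_b=r_b-r_{b-1}$. Let $q_b$ be the no-purchase probability of any optimal assortment for capacity $b$, so that $r_0=0$ and $q_0=1$. Restoring the segment index, the CAPOP with capacity $c\le n$ is
$$z^*=\max\Big\{\sum_{l=1}^L\alpha^l r_{l,b_l}:\ \sum_{l=1}^L b_l=c,\ b_l\in\mathbb Z_{\ge0}\Big\}.\tag{1}$$

Identical weights are the case in which the shape of the curve is an issue. With general weights, any increasing sequence $(r_b)$ can be approximated by giving product $b$ weight $b$, price $r_b$ and a very large attraction.

Associate with each offer the *line* $\ell_{ij}(\lambda)=v_{ij}(p_{ij}-\lambda)$. Let $g_i(\lambda)=\max\{0,\max_j\ell_{ij}(\lambda)\}$. Let $g_{(k)}(\lambda)$ be the $k$th largest of these values within the segment, or zero if there are fewer than $k$ products. Put $f_b=g_{(1)}+\dots+g_{(b)}$. Every assortment satisfies
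$$\sum_{(i,j)\in S}\ell_{ij}(\lambda)=\lambda+\frac{R(S)-\lambda}{q(S)},\tag{2}$$
and $f_b(\lambda)$ is the maximum of the left side over $|S|\le b$. Hence $f_b(\lambda)-\lambda$ has the sign of $r_b-\lambda$, which gives the following standard result [4,12,14].

**Lemma 1.** *The revenue $r_b$ is the unique solution of $f_b(\lambda)=\lambda$. It is attained by the best offers, at $\lambda=r_b$, of the at most $b$ products with the largest positive values $g_i(r_b)$.*

## 3. Shape of the revenue curve

### 3.1. Increasing returns and market share

**Theorem 1.** *For all $1\le b<k$,*
$$\frac{\delta_k}{q_k}\le\frac{\delta_b}{q_{b-1}}.\tag{3}$$

**Proof.** Apply (2) to the optimal assortment for capacity $b-1$ at $\lambda=r_b$. This gives $f_{b-1}(r_b)\ge r_b-\delta_b/q_{b-1}$. Since $f_b(r_b)=r_b$, we obtain $g_{(b)}(r_b)\le\delta_b/q_{b-1}$.

Next apply (2) to the optimal assortment for capacity $k$ at $\lambda=r_{k-1}$. This gives $f_k(r_{k-1})\ge r_{k-1}+\delta_k/q_k$. Since $f_{k-1}(r_{k-1})=r_{k-1}$, we obtain $g_{(k)}(r_{k-1})\ge\delta_k/q_k$.

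Finally, $g_{(k)}(r_{k-1})\le g_{(b)}(r_b)$, because $k>b$, $r_{k-1}\ge r_b$, and every $g_i$ is nonincreasing. □

Thus, if slot $k$ is worth $\rho>1$ times an earlier slot $b$, the no-purchase probability grows at least $\rho$-fold between capacities $b-1$ and $k$. Equivalently, the logit consumer surplus $\ln(1/q)$ falls by at least $\ln\rho$. The example in Section 1 satisfies (3) with equality for $b=2$ and $k=3$.

**Corollary 1.** *Let $0<q<1$. Suppose that, for every capacity below $c$, every segment has an optimal assortment with no-purchase probability at least $q$. Then marginal allocation earns at least $qz^*$, and the factor $q$ is best possible.*

**Proof.** Let $\tau$ be the smallest weighted marginal revenue $\alpha^l\delta_{l,b}$ that the rule accepts. When it does so, the next slot of every segment is worth at most $\tau$. By (3), every slot that the rule never accepts is then worth at most $\tau/q$. An optimal allocation replaces some accepted slots, each worth at least $\tau$, by equally many unaccepted slots. The bound follows.

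For tightness, take $q<q'<q''<1$ and two equally likely segments. The first has one product with $v=1/q'-1$ and $pv=1+2v$, and $c$ products with line $1-\eta\lambda$. The second has $c$ products with line $q''-\eta\lambda$. For small $\eta$, all no-purchase probabilities exceed $q$. As $\eta\to0$, the first $c$ marginal revenues tend to $2-q',q',1,1,\dots$ in the first segment and to $q'',q'',\dots$ in the second. The rule gives the first segment only one slot, so it earns at most a fraction $q''+2/c$ of the optimum in the limit. Let $c\to\infty$ and $q''\to q$. □

### 3.2. The attainable marginal revenues

By (3), a zero marginal revenue can be followed only by zeros. We now show that nothing else restricts the slots after the first. Given $K\ge2$ and positive numbers $\delta_2,\dots,\delta_K$, call $j\in\{2,\dots,K-1\}$ a *fall* if $\delta_j>\delta_{j+1}$, and define
$$D=\prod_{j=2}^{K-1}\max\{1,\delta_j/\delta_{j+1}\}.$$

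**Theorem 2.** *Let $K\ge2$ and $\delta_1,\dots,\delta_K>0$.*

*(a) If these are the first $K$ marginal revenues of a segment, then $\delta_1\ge\delta_K\sqrt D$. If no two falls are consecutive, then $\delta_1\ge\delta_KD$.*

*(b) If $\delta_1\ge2K\delta_KD$, then $\delta_1,\dots,\delta_K,0,0,\dots$ are the marginal revenues of a segment with $K$ products, at most one of which has several price levels.*

*(c) If $\delta_1$ is sufficiently large given $\delta_2,\dots,\delta_K$, then they are also the marginal revenues of a segment with $2K-1$ products, each with a single price.*

*In particular, with or without price decisions, the attainable sequences $(\delta_2,\delta_3,\dots)$ are exactly the finite, possibly empty, positive sequences followed by zeros.*

**Proof.** (a) Let $j_1<\dots<j_t$ be falls, no two consecutive, and put $j_0=0$. Theorem 1 gives
$$\frac{\delta_{j_s}}{q_{j_s}}\le\frac{\delta_{j_{s-1}+1}}{q_{j_{s-1}}}\quad(s=1,\dots,t),\qquad \delta_K\le\frac{\delta_{j_t+1}}{q_{j_t}}.$$
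The last inequality is trivial if $j_t+1=K$, and otherwise follows from (3) and $q_K\le1$. When we multiply these inequalities, the probabilities cancel and leave
$$\delta_1\ge\delta_K\prod_{s=1}^t\frac{\delta_{j_s}}{\delta_{j_s+1}}.$$
This proves the second claim. For the first, apply the inequality separately to the even falls and to the odd falls, and multiply.

In the rest of the proof, $r_b$ denotes the target value $\delta_1+\dots+\delta_b$.

(b) Choose $2\ge\sigma_2>\dots>\sigma_K>1$. For $b=2,\dots,K$, put
$$t_b=\sigma_b\delta_K\prod_{j=b}^{K-1}\max\{1,\delta_j/\delta_{j+1}\},\qquad\text{so that}\qquad \frac{t_b}{\delta_b}=\sigma_b\prod_{j=b}^{K-1}\max\{1,\delta_{j+1}/\delta_j\}.$$
Both $t_b$ and $t_b/\delta_b$ are strictly decreasing in $b$. Moreover, $t_b/\delta_b>1$ and $\delta_1\ge Kt_2$.

For $k=2,\dots,K$, give product $k$ the single line $t_k-\eta\lambda$, where $\eta>0$ is small. Define
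$$y_b=r_b-\sum_{k=2}^b(t_k-\eta r_b),\qquad b=1,\dots,K,$$
and consider the polygonal path through the points $(r_b,y_b)$. At $\eta=0$, its slope on $[r_{b-1},r_b]$ is $1-t_b/\delta_b$. These slopes are negative and strictly increasing, and
$$y_b\ge y_K>\delta_1-(K-1)t_2\ge t_2.$$
For small $\eta>0$, the slopes remain negative and strictly increasing, every $y_b$ exceeds $t_2$, and $t_K>\eta r_K$.

Give product 1 the $K-1$ lines that extend the edges of this path. Each is the line of an offer with positive price and attraction. Consecutive edges meet at a positive height, so flatter lines have higher prices, as the model requires. By convexity, $g_1(r_b)=y_b$. At $\lambda=r_b$, the $b$ largest values therefore belong to products $1,\dots,b$, and they sum to $r_b$. Lemma 1 shows that the segment has the target revenues. Slots beyond $K$ add nothing because there are only $K$ products.

(c) Put $\delta_{K+1}=\delta_K$ and $r_{K+1}=r_K+\delta_K$, and define
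$$\rho=1+\frac{\delta_2+\dots+\delta_{K+1}}{\min_{k\ge2}\delta_k}\ge3,\qquad d_b=\delta_1\rho^{1-b}.$$
Take $\delta_1$ so large that $d_K>\max_{k\ge2}\delta_k$. For $b=1,\dots,K$, *steep* product $b$ has price $r_{b+1}$ and attraction $d_b/\delta_{b+1}$. Its line has value $d_b$ at $r_b$. For $k=1,\dots,K-1$, *flat* product $k$ has line $\phi_k-\eta\lambda$, where the $\phi_k$ solve the triangular system
$$d_b+\sum_{k<b}(\phi_k-\eta r_b)=r_b,\qquad b=1,\dots,K.\tag{4}$$
The equation for $b=1$ holds automatically.

At $\eta=0$ we have $\phi_k=d_k-d_{k+1}+\delta_{k+1}$, so $d_{k+1}<\phi_k<d_k$. Hence, for small $\eta>0$ and at $\lambda=r_b$, the flat lines with $k<b$ lie above $d_b$ and the other flat lines lie below $d_b$. The steep lines with $k<b$ are nonpositive at $r_b$. Those with $k>b$ have value
$$d_k(r_{k+1}-r_b)/\delta_{k+1}\le(d_b/\rho)(\rho-1)<d_b.$$
The $b$ largest values are therefore the terms of (4), and Lemma 1 applies. At $r_K$ no other line is positive, so further slots add nothing. □

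Neither exponent of $D$ can be improved. By the second claim in (a), the exponent 1 in (b) cannot be lowered, even for $K=3$. For the exponent $1/2$, take $K$ identical products with two offers. One has $p=v=1$. The other has $v=\eta$ and $pv=(1+(K-1)\eta)/K$. For small $\eta$, we have $r_b=b/(1+b)$ for $b<K$, and $r_K\to1$ as $\eta\to0$. Thus $D\ge K(K-1)/6$, while $\delta_1/\delta_K\to K/2$.

### 3.3. When returns are guaranteed to diminish

We next ask which assumptions on demand rule out this behavior. Let a *demand curve* be a nonempty set $T$ of positive price–attraction pairs $(p,v)$ on which $pv$ is bounded. The set may be a finite ladder or a continuum. Its profit function
$$g_T(\lambda)=\max\Big\{0,\sup_{(p,v)\in T}v(p-\lambda)\Big\}$$
is continuous, convex and nonincreasing on $[0,\infty)$. A product with demand curve $T$ and *quality* $a>0$ has the offers $(p,av)$ for $(p,v)\in T$. When $r_b$ is defined as a supremum, (2) and continuity show that it is still the unique solution of $f_b(\lambda)=\lambda$.

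**Theorem 3.** *Let $\mathcal T$ be a nonempty family of demand curves. Every segment whose products have demand curves in $\mathcal T$, in any number and with any qualities, has a concave revenue curve if and only if*

*(i) the functions $g_T$, $T\in\mathcal T$, are positive multiples of one function $g$, and*

*(ii) $\lambda/g(\lambda)$ is convex on the interval where $g>0$.*

**Proof.** For any profit function $g$, the map $H_g(\lambda)=\lambda/g(\lambda)$ is a continuous increasing bijection from $\{\lambda\ge0:g(\lambda)>0\}$ onto $[0,\infty)$.

Suppose that (i) and (ii) hold, and absorb the multiples into the qualities. Then $f_b=A_bg$, where $A_b$ is the sum of the $b$ largest qualities. Hence $r_b=H_g^{-1}(A_b)$. This is an increasing concave function of a concave sequence, so it is concave.

Conversely, take $T,T'\in\mathcal T$ and $s>0$, and let $h=\max\{g_T,sg_{T'}\}$. Consider $K$ products with curve $T$ and quality $a$, together with $K$ products with curve $T'$ and quality $as$. Then $r_b=H_h^{-1}(ab)$ for $b\le K$. If this sequence is concave for all $a$ and $K$, then $H_h^{-1}$ is concave on every grid $a\mathbb Z_{\ge0}$. By continuity it is concave, so $H_h$ is convex. Taking $T=T'$ and $s=1$ gives (ii) for each $g_T$.

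Suppose that $g_T$ and $g_{T'}$ are not proportional. Their ratio is then nonconstant and locally Lipschitz on the interior of the interval where both are positive. So there is a point $\lambda_0>0$ at which both are positive and differentiable, and the ratio has a nonzero derivative. Choose $s=g_T(\lambda_0)/g_{T'}(\lambda_0)$. Near $\lambda_0$, the function $H_h$ is the minimum of two functions that agree at $\lambda_0$ and have different derivatives there. Its slope jumps down at $\lambda_0$, which contradicts convexity. □

Three cases illustrate the theorem.

*Finite ladders.* A kink of $g$ at a point where $\lambda>0$ and $g>0$ makes the slope of $H_g$ jump down. The guarantee therefore holds exactly when a single price, common to all the ladders, is always optimal.

*Continuous prices with $v=e^{-\beta p}$.* Here $g_T=e^{-\beta\lambda-1}/\beta$, and $\lambda e^{\beta\lambda}$ is convex. The guarantee holds exactly when all products share the same $\beta$. Sufficiency in this case also follows from the familiar solution of logit pricing with a common price sensitivity; see, e.g., [2,15]. By the previous case, restricting such products to a finite ladder with two useful price levels destroys the guarantee.

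*Smooth demand.* Suppose that the price $p(\lambda)$ attaining $g(\lambda)$ is unique and differentiable. Then $g'=-g/(p-\lambda)$ and $H_g'=p/(g\,(p-\lambda))$, so
$$\frac{H_g''}{H_g'}=\frac{2p-\lambda p'}{p(p-\lambda)}.$$
Condition (ii) says that the elasticity of the optimal price with respect to the unit cost $\lambda$ is at most 2.

## 4. Solution approach

Theorem 2 suggests that the search in the dynamic program of [4] is a general (max,+)-convolution, that is, the computation of $\max_{i+j=k}(x_i+y_j)$ for all $k$. We now make this precise. Let $C(n)$ be the cost of convolving two sequences of length $n$. We assume that $C(n)/n$ is nondecreasing and that $C(2n)=O(C(n))$.

### 4.1. Computing all revenue curves

We use two known tools. First, the upper or lower envelope of $n$ lines can be maintained in a balanced search tree with $O(\log^2n)$ operations per insertion or deletion [13]. Edelsbrunner and Welzl [8] use this structure to trace a fixed level of a line arrangement. Second, consider a matroid of rank $\rho$ on $\mu$ elements whose weights are linear functions of $\lambda$ in general position. Dey [7] shows that its maximum-weight basis undergoes $O(\mu\rho^{1/3})$ exchanges as $\lambda$ varies. Our sweep moves to the next level each time it finds a revenue, so one pass serves all capacities.

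**Theorem 4.** *With identical weights, the revenue curves of all segments can be computed with $O(mn^{4/3}\log^2(mn))$ arithmetic operations and comparisons. The CAPOP can be solved within the same bound if $L\le2$, and with $O(C(n)\log L)$ further operations otherwise.*

**Proof.** The bound is superadditive in $n$, so it suffices to compute the curve of one segment with $n$ products. Compute the at most $m+1$ linear pieces of each $g_i$, including the zero piece, and sort all breakpoints.

Sweep $\lambda$ upward from 0, starting with $b=1$. Maintain the set $I$ of the $b$ products whose current lines are highest just to the right of $\lambda$. Identical lines are ordered by product index. Also maintain the sum $A-V\lambda$ of the current lines in $I$, which equals $f_b(\lambda)$ until the next event. There are three kinds of events, processed in this order when they coincide:

1. Some $g_i$ has a breakpoint. Replace its current line.
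2. The highest line outside $I$ overtakes the lowest line in $I$. Swap the two products, and repeat until $I$ is correct.
3. The sweep reaches $A/(1+V)$. By Lemma 1, this value is $r_b$. Record it and stop if $b=n$. Otherwise, add the highest outside product to $I$ and increase $b$ by one.

No root is missed, because $r_{b+1}\ge r_b$. Store the lower envelope of the lines in $I$ and the upper envelope of the other current lines. Their difference is concave and is nonnegative at the current $\lambda$. A binary search over the breakpoints of each envelope therefore finds the next swap in $O(\log^2n)$ operations. Each event changes the envelopes by $O(1)$ insertions and deletions.

There are $O(mn)$ events of the first kind and $n$ of the third. To count the swaps, form a matroid whose elements are the lines of all pieces, together with $n-1$ dummy lines. A set is independent if it has at most $n$ elements and at most one line per product. Choose one generic sample point between each pair of consecutive event points. Let dummy $d$ vanish at $r_d$, and make it so steep that it lies above all product lines at the sample points before $r_d$ and below them at the sample points after $r_d$.

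At a sample point in $(r_{b-1},r_b)$, the maximum-weight basis consists of $n-b$ dummies and the current lines of $I$. A small generic perturbation that respects the index order preserves these bases. Each swap removes a product from the basis between two consecutive sample points, unless an event of the third kind restores it at once. Dey's bound, with $\mu=O(mn)$ and $\rho=n$, thus gives $O(mn^{4/3})$ swaps.

It remains to solve (1). For $L\le2$, a linear scan suffices. Otherwise, truncate each weighted curve at the number of products in its segment, and convolve the curves along a balanced binary tree. The sequences at each of the $O(\log L)$ levels have total length $O(n)$. A top-down scan recovers an optimal allocation, and Lemma 1 gives the assortments. □

### 4.2. The convolution cannot be avoided

Suppose that prices are fixed and all products in a segment have the same attraction. If $\delta_k>0$, an optimal assortment for capacity $k$ has exactly $k$ offers, so $q_k\le q_{b-1}$ for $b<k$. By (3), the curve is concave. We now show that two attraction values already suffice to encode arbitrary sequences, even when purchases are rare.

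**Theorem 5.** *Let $x,y,z$ be integer sequences indexed by $0,\dots,K$, where $K\ge1$, and let $0<\eta\le1/(9K)$. In $O(K)$ operations, one can construct a CAPOP instance whose optimal value determines*
$$\max\{x_i+y_j+z_k:\ i+j+k=K\}.$$
*The instance has three segments, $9K$ single-price products of identical weight, and only the attraction values $\eta$ and $7\eta$.*

**Proof.** Shift the sequences so that $x_0=y_0=z_0=0$. Let the integer $\Gamma\ge1$ bound the absolute values of their entries. Put $\gamma=\eta/(20\Gamma)$ and $\bar r=8\eta K^2$.

The segment for $x$ has $K$ *heavy* products with attraction $7\eta$ and $2K$ *light* products with attraction $\eta$. An assortment with $h$ heavy and $k$ light products has
$$1/q=W(h,k):=1+7\eta h+\eta k\in[1,2].$$
Set $e_{2i}=\gamma x_iW(K-i,2i)$, and set $e_k=0$ for odd $k$. Then $e_0=0$ and $|e_k|\le\eta/10$. Define
$$\Psi(h)=(1+7\eta\bar r+16\eta K)h-\eta h^2,\qquad \Phi(k)=(1+\eta\bar r+8\eta K)k-\eta k^2+e_k.$$
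On $0\le h\le K$ and $0\le k\le2K$, both sequences start at zero and have positive, decreasing increments. Price heavy product $h$ at $(\Psi(h)-\Psi(h-1))/(7\eta)$, and light product $k$ at $(\Phi(k)-\Phi(k-1))/\eta$.

The best assortment with counts $(h,k)$ takes the highest prices of each kind. Expanding the products shows that its revenue is
$$\frac{\Psi(h)+\Phi(k)}{W(h,k)}=\bar r+h+k+\frac{e_k-2\eta(2h+k-2K)^2}{W(h,k)}.\tag{5}$$
Call $(h,k)$ *balanced* if $2h+k=2K$, that is, if $(h,k)=(K-i,2i)$ for some $i\in\{0,\dots,K\}$. A balanced pair uses $K+i$ slots, and the last term of (5) equals $\gamma x_i$, which lies in $[-\eta/20,\eta/20]$. For an unbalanced pair, that term is at most $-0.9\eta$.

Build the segments for $y$ and $z$ in the same way. Set $\alpha^l=1/3$ and $c=4K$. Three balanced assortments that fill the capacity have indices with $i+j+k=K$. Their revenues sum to
$$3\bar r+4K+\gamma(x_i+y_j+z_k)\ge3\bar r+4K-0.15\eta.$$
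If some assortment is unbalanced, the sum is at most $3\bar r+4K-0.8\eta$. If a slot is unused, it is at most $3\bar r+4K-1+0.15\eta$. Both bounds are smaller. Hence
$$3z^*=3\bar r+4K+\gamma\max_{i+j+k=K}(x_i+y_j+z_k).\qquad\square$$

Say that an instance has *polynomially bounded data* if all $\alpha^l$, $p_{ij}$ and $v_{ij}$ are multiples of $1/U$ and at most $U$, for an integer $U$ bounded by a fixed polynomial in $n$. The problem MaxConv UpperBound of Cygan et al. [5] takes three integer sequences indexed by $0,\dots,K$. It asks whether $x_i+y_j\le u_{i+j}$ whenever $i+j\le K$. Alman and Vassilevska Williams [1] recently obtained a truly subcubic algorithm for all-pairs shortest paths. Through the reduction of Bremner et al. [3], it convolves polynomially bounded integer sequences of length $n$ in $O(n^{2-\varepsilon})$ time for some $\varepsilon>0$. Below, $\tilde O$ hides polylogarithmic factors.

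**Corollary 2.** *Consider the CAPOP with identical weights and polynomially bounded data.*

*(a) For fixed $L$, it can be solved exactly in $O(mn^{4/3}\log^2(mn)+n^{2-\varepsilon})$ time for some $\varepsilon>0$.*

*(b) Let $\kappa\ge4/3$. Instances with $L=3$ and $m=1$ can be solved in $\tilde O(n^\kappa)$ time if and only if MaxConv UpperBound with polynomially bounded entries can be solved in $\tilde O(K^\kappa)$ time.*

**Proof.** Each $\alpha^lr_{l,b}$ is an integer multiple of $1/(U^2Q)$ for some positive integer $Q\le2nU^2$. Distinct objective values in (1) therefore differ by at least $\Delta=U^{-2}(2nU^2)^{-2L}$. Round every $\alpha^lr_{l,b}$ down to a multiple of $\Delta/(2L)$. Any maximizer of the rounded problem is optimal for (1). For fixed $L$, the rounded values scale to polynomially bounded integers. Theorem 4 and [1,3] now give (a).

For (b), let $x,y,z$ be the three rounded curves on $0,\dots,c$. Some allocation has value above $t$ exactly when $x_i+y_j\le t-z_{c-i-j}$ fails for some $i+j\le c$. This is one call to MaxConv UpperBound. Binary search on $t$ finds the optimal rounded value with $O(\log n)$ calls. Binary search on the range of $i$, with the excluded entries made very negative, then finds an optimal $i$, and a scan finds $j$.

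Conversely, given $x,y,u$, apply Theorem 5 with $z_k=-u_{K-k}$ and $\eta=1/(9K)$. The resulting data are polynomially bounded. The maximum in that theorem is nonpositive exactly when all the inequalities $x_i+y_j\le u_{i+j}$ hold. □

## 5. Concluding remarks

Once each segment has its first slot, logit demand imposes no pattern on the value of further slots, except that a worthless slot ends all gains. Large increasing returns require both a valuable first slot and a large loss of market share. When purchases are rare, marginal allocation is therefore nearly optimal, although exact optimization still requires a general convolution test.

Our description is exact only for the slots after the first. We have not determined which values of $\delta_1$ between $\delta_K\sqrt D$ and $2K\delta_KD$ are attainable. We also do not know whether the exponent $4/3$ in Theorem 4 is optimal.
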